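# Steiner tours with cyclic order on terminals: superpolynomial monotone lower bounds and planarity

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Steiner tour is an elementary cycle through a given set of terminals. Whether a graph contains such a tour is a monotone function of its edges. We show that, for every fixed number of terminals, this function has monotone circuits of polynomial size when the order of the terminals is free. When a cyclic order is prescribed on four or more terminals, it requires size $n^{\Omega(\sqrt{\log n})}$ on $n$ nodes. Hence no $(\min,+)$ dynamic program of polynomial size approximates the cheapest ordered tour, under arbitrary nonnegative weights, within any finite factor. The same lower bound holds for the undirected two disjoint paths problem and for non-planarity. More generally, non-membership in a proper minor-closed class has monotone circuits of polynomial size if and only if the class has bounded treewidth.

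**Keywords** Steiner tour · Order constraints · Monotone circuit · Planarity · Disjoint paths · Dynamic programming

**Mathematics Subject Classification** 68Q17 · 90C27 · 05C83

## 1 Introduction and related works

Consider an undirected graph and $p\ge 3$ of its nodes $w_1,\dots,w_p$, called *terminals*. A *Steiner tour* is an elementary cycle containing all the terminals. It is *ordered* if it meets them in the cyclic order of their indices. The Multiple Steiner TSP with Order Constraints (MSTSPOC) asks for a cheapest subgraph that contains an ordered tour for each of several salesmen. Any exact model of this problem has to distinguish the subgraphs that contain an ordered tour from those that do not.

As an example, take a large square grid whose corners are $a,b,c,d$ in clockwise order. Its boundary is a tour for the order $(a,b,c,d)$. For the order $(a,c,b,d)$, any two consecutive terminals can still be joined by a path avoiding the other two. Yet there is no tour, because an $a$–$c$ path meets every $b$–$d$ path.

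This obstruction is topological. We ask whether obstructions of this kind can always be detected by combining polynomially many connectivity tests with AND and OR. We prove that they cannot.

### 1.1 Previous works and our contributions

Mahjoub et al. (2025) study the polytope of the cut formulation of Borne et al. (2013) for the MSTSPOC. In that formulation, the order is expressed by connectivity requirements in node-deleted subgraphs, coupled with degree constraints. They strengthen it with cut, partition and comb inequalities, and with inequalities specific to the order.

For one salesman and fixed $p$, the problem is a disjoint paths problem. Feasibility is therefore decidable in polynomial time (Robertson and Seymour 1995), and a recent preprint of Zhao and Xiao (2026) gives a polynomial algorithm for the weighted version. For two paths, Seymour (1980) and Thomassen (1980) showed that, apart from small separations, the only obstruction is a planar drawing as in the example. Tours without order were studied by Watkins and Mesner (1967), Kawarabayashi (2008) and Björklund et al. (2012), among others.

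We prove the following results.

- A monotone circuit that distinguishes pairs of disjoint paths from planar obstructions has size $n^{\Omega(\sqrt{\log n})}$ (Theorem 1).
- For fixed $p$, the existence of a Steiner tour has monotone circuits of polynomial size. The existence of an ordered tour has such circuits if and only if $p=3$ (Theorem 2).
- For fixed $p\ge4$, dynamic programs using $\min$ and $+$ need superpolynomially many operations to attain any finite ratio. The same holds for relaxations built from coordinate bounds by intersections, Minkowski sums and disjunctions (Corollary 1).
- Non-membership in a proper minor-closed class has monotone circuits of polynomial size exactly when the class has bounded treewidth (Theorem 3). In particular non-planarity has none, although it is decidable in linear time (Hopcroft and Tarjan 1974).

To our knowledge, no superpolynomial monotone lower bound was known for non-planarity, for the containment of a fixed minor, or for a fixed number of undirected disjoint paths. Our bounds are not exponential, and they do not apply to arbitrary linear programs.

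### 1.2 Other related works

Razborov (1985) proved an $n^{\Omega(\log n)}$ monotone lower bound for perfect matching, and Cavalar et al. (2025) raised it to $2^{n^{\Omega(1)}}$. Other polynomial-time functions of large monotone complexity were given by Tardos (1988) and Göös et al. (2019). The difficulty specific to our setting is that the rejected graphs must be planar, so they have only $O(n)$ edges.

We follow the plan of Garg et al. (2020), who convert resolution width into monotone circuit size. Width is characterized by existential pebble games (Atserias and Dalmau 2008). Kolaitis and Vardi (1995) used such games to show that directed disjoint paths problems are not expressible in Datalog with inequalities. Our strategy for the undirected game uses a recursion modelled on the bounded time-stamps of Israeli and Li (1993).

We cannot apply the theorem of Garg et al. directly, because planarity leads us to a sparse, partially defined encoding. We prove the required transfer using the blockwise density of Göös et al. (2016). As in Kothari et al. (2017), the same coordinates are fixed on both sides.

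The upper bounds use local consistency, a standard tool on bounded treewidth (Dalmau et al. 2002), and the rooted grid theorem of Marx et al. (2017).

### 1.3 Notations

A *monotone circuit on $n$ nodes* has input gates for the edges of $K_n$ and for the constants 0 and 1, and binary AND and OR gates. Its *size* is its total number of gates. It is evaluated on the incidence vector of a subgraph of $K_n$. Disjoint paths are always node-disjoint.

Let $D$ be a closed square with corners $s_1,s_2,t_1,t_2$ in clockwise order. The same symbols denote four nodes of the graphs considered. A *drawing* is a crossing-free drawing in $D$ by polygonal arcs, with each of these four nodes at its corner and everything else in the interior.

A graph is *flat* if it has a drawing. A *cross* is the union of an $s_1$–$t_1$ path and an $s_2$–$t_2$ path that are disjoint. Its nodes other than $s_1,s_2,t_1,t_2$ are *inner*. By the Jordan curve theorem, a flat graph contains no cross.

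### 1.4 Paper organization

Section 2 shows that a long cross can be drawn consistently a few edges at a time. Section 3 turns these partial drawings into a family of crosses and a family of flat graphs, and Sect. 4 shows that the two families are hard to separate. Section 5 gives the upper bounds and the two characterizations, and Sect. 6 concludes. Two technical lemmas are proved in the Appendix.

## 2 Partial drawings of a cross

A cross has no drawing, but it has one as soon as an edge is removed. Suppose that an opponent freezes some edges and asks for the missing one. We can draw it by giving up another edge. The point of the next proposition is that this can go on forever inside one finite triangulation.

**Proposition 1** *For every $k\ge0$ there exist a cross $\Lambda_k$ and a triangulation $\mathcal T_k$ of $D$, both of size $2^{O(k+1)}$, and a nonempty family $\mathcal A_k$ of pairs $(S,F)$ with the following properties.*

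1. *$S$ is a drawing of $\Lambda_k$ minus one edge in the 1-skeleton of $\mathcal T_k$, with nodes at vertices of $\mathcal T_k$. The set $F$ consists of at most $k$ edges drawn in $S$.*
2. *If $(S,F)\in\mathcal A_k$ and $F'\subseteq F$, then $(S,F')\in\mathcal A_k$.*
3. *If $(S,F)\in\mathcal A_k$, $|F|<k$ and $e$ is an edge of $\Lambda_k$, then $(S',F\cup\{e\})\in\mathcal A_k$ for some $S'$ that agrees with $S$ on $F$.*

**Proof** For $k=0$, let each path be a single edge. Draw one of them as a diagonal and take $F=\emptyset$.

Let $k\ge1$. Place two disjoint scaled translates $D_1,D_2$ of $D$ in its interior. Each $D_i$ carries a copy $\Lambda^i$ of $\Lambda_{k-1}$, with its triangulation and its family. For $j=1,2$, the $j$th path of $\Lambda_k$ starts at $s_j$, follows the $j$th path of $\Lambda^1$, then that of $\Lambda^2$, and ends at $t_j$. This uses six new edges: two *middle* edges between the copies and four *outer* edges at the corners of $D$.

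Extend the two triangulations to one of $D$, adding only the corners of $D$ as vertices. Take seven successive barycentric subdivisions to obtain $\mathcal T_k$. All sizes grow by a bounded factor.

*Completing one copy.* Call $S$ a *state* if $(S,\emptyset)\in\mathcal A_{k-1}$. Fix $i\in\{1,2\}$ and a state drawn in $D_{3-i}$. Regard $D_i$ as a solid obstacle, which may be touched only at its corners. We draw the missing edge of $\Lambda^{3-i}$ and the six new edges.

Suppose that the set drawn so far is a subcomplex of the current triangulation. Two vertices on the boundary of a common complementary region can then be joined through that region after one barycentric subdivision. It suffices to pass through barycentres of triangles and of unused edges. So we only have to check that the ends of each new edge lie on a common region.

First draw the missing edge, which may leave $D_{3-i}$, and then the two middle edges. Each joins two different contractible components in the interior of $D$, so the complement stays connected. We obtain $D_i$ with two pendant paths.

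The outer edges must be attached to the two tips and the two unused corners of this set. These four points occur around it in the same clockwise order as the corresponding corners of $D$. The first outer edge cuts the surrounding annulus into a disc. On its boundary the other three pairs of ends do not interleave, so they can be joined one after another.

Fix one such completion for each $i$ and each state in $D_{3-i}$.

*The family.* For states $S_1,S_2$, let $[i,S_1,S_2]$ consist of $S_1$ in $D_1$, $S_2$ in $D_2$, and the completion associated with $i$ and $S_{3-i}$. Its only missing edge is that of $S_i$. Put $([i,S_1,S_2],F)$ in $\mathcal A_k$ when $|F|\le k$ and $(S_i,F_i)\in\mathcal A_{k-1}$, where $F_i=F\cap E(\Lambda^i)$.

Properties 1 and 2 are clear. For Property 3, we distinguish three cases.

*Case 1.* $e\notin E(\Lambda^i)$. Keep the drawing.

*Case 2.* $e\in E(\Lambda^i)$ and $|F_i|<k-1$. Change $S_i$ by the induction hypothesis. The completion does not depend on $S_i$, so nothing else moves.

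*Case 3.* $e\in E(\Lambda^i)$ and $|F_i|=k-1$. Then $F=F_i$. Pass to $[3-i,S_1,S_2]$. This drawing contains all of $\Lambda^i$ and agrees with the previous one on $F$. Since $F\cup\{e\}$ has no edge in $\Lambda^{3-i}$, the new pair belongs to $\mathcal A_k$. □

The number of arcs used in these drawings may be very large. We therefore cut them into straight pieces.

**Proposition 2** *For every $k\ge2$ there exist a cross $\Lambda$ whose paths have at least two edges each, a set $\Pi$ of interior points of $D$, both of size $2^{O(k)}$, and a nonempty family of* positions *such that:*

1. *a position is a straight-line drawing of at most $k$ edges of $\Lambda$, with inner nodes in $\Pi$;*
2. *every restriction of a position is a position;*
3. *a position with fewer than $k$ edges extends to a position containing any prescribed edge.*

**Proof** Let $L$ be the number of vertices of $\mathcal T_k$. Orient the edges of $\Lambda_k$, and obtain $\Lambda$ by subdividing each of them into $L$ edges.

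An arc in Proposition 1 consists of $j<L$ edges of $\mathcal T_k$. Cutting the first of them into $L-j+1$ equal parts gives a straight-line drawing of the subdivided edge, which depends only on the arc. Over all arcs, $O(L^3)$ points are used.

For each $(S,F)\in\mathcal A_k$, take as positions the resulting drawings of at most $k$ edges lying in members of $F$. To extend a position, shrink $F$ to the members that the position meets, and apply Property 3 of Proposition 1. □

## 3 A family of crosses and a family of flat graphs

### 3.1 Encoding the positions

Let $w\ge3$ be an integer, and apply Proposition 2 with $k=4w$. A *variable* is an unordered pair of distinct edges of $\Lambda$. Let $U$ be the set of variables and $m=|U|$. For an inner node $a$, let $v(a)$ be the variable formed by the two edges at $a$.

The *values* of a variable $v$ are the straight-line drawings of its two edges with inner nodes in $\Pi$. They form a nonempty set $\Delta_v$ with $|\Delta_v|\le|\Pi|^4$. Values given to some of the variables are *consistent* if they are restrictions of a single position.

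Let $q$ be a sufficiently large prime, $\Omega=\mathbb F_q^2$ and $Q=q^2$. We assume that

$$Q^{0.01}\ \ge\ \max\{\,2(m+1)^{w+1},\ |\Pi|^4\,\}. \tag{1}$$

**Lemma 1** *For each $v\in U$ there is a partial function $\mathrm{val}_v:\Omega\times\Omega\to\Delta_v$ such that the following hold.*

1. *If $\xi\ne\xi'$, there is at most one $\eta$ for which $\mathrm{val}_v(\xi,\eta)$ and $\mathrm{val}_v(\xi',\eta)$ are both defined.*
2. *Let $J\subseteq U$, and let $x,y$ be independent random elements of $\Omega^J$. Suppose that, for each $J'\subseteq J$, no outcome of $x_{J'}$ or of $y_{J'}$ has probability above $Q^{-0.8|J'|}$. Then, for all $z\in\prod_{v\in J}\Delta_v$, with positive probability $\mathrm{val}_v(x_v,y_v)=z_v$ for every $v\in J$.*

**Proof** See Appendix, Sect. A.1. □

The first property will give flatness, and the second will give hardness.

### 3.2 The ground graph

We build a graph $\Gamma$ containing many copies of each edge of $\Lambda$. Two copies will share nodes only in circumstances that force them to cross geometrically.

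*Segments.* A *copy* $c$ of an edge $e$ assigns a label in $\Omega$ to each inner end of $e$. A *placement* $d$ of $e$ assigns distinct points of $\Pi$ to its inner ends.

For every inner node $a$, label $\xi$ and point $\pi\in\Pi$, choose an interior point $P(a,\xi,\pi)$ close to $\pi$. A pair $\sigma=(c,d)$ then defines a straight *segment*. Its end for an inner node $a$ is $P(a,c(a),d(a))$, and any other end is the appropriate corner of $D$.

We choose the perturbations so small that disjoint placements give disjoint segments. We also choose them generically: the chosen points and the corners are distinct, no three of them are collinear, and no three segments have a common interior point. Two distinct segments *cross* if they have a common interior point.

*Guards and options.* Let $\sigma,\sigma'$ be crossing segments for the edges $e,f$.

- If $e$ and $f$ are disjoint, the *guard* of the crossing is the variable $\{e,f\}$. Every element of $\Omega$ is an *option* for both segments.
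- If $e$ and $f$ are adjacent or equal, fix a common inner end $a$. The guard is $v(a)$, and the only option of each segment is its own label at $a$.

*Chains.* The graph $\Gamma$ has the nodes $s_1,s_2,t_1,t_2$ and a node $[a,\xi]$ for each inner node $a$ and label $\xi$. For each copy $c$, the two nodes corresponding to its ends are joined by a *chain*. This is a sequence of *stations*, connected to each other and to the two ends by single *link edges*.

The chain has one station $(\sigma,\sigma')$ for every placement $d$ and every segment $\sigma'$ that crosses $\sigma=(c,d)$. Stations with the same $d$ are consecutive, and appear in the order of the crossings along $\sigma$.

The station $(\sigma,\sigma')$ has two private end nodes. For each option $\xi$ of $\sigma$, they are joined by a path called a *track*. The internal nodes of this track are

$$[\sigma,\xi,\sigma',\xi'],\qquad \xi'\text{ an option of }\sigma',$$

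listed according to a fixed linear order on $\Omega$.

*Identifications.* Let $\sigma=(c,d)$ and $\sigma'=(c',d')$ cross, with edges $e,f$ and guard $v$. We identify $[\sigma,\xi,\sigma',\xi']$ with $[\sigma',\xi',\sigma,\xi]$ when $\xi\ne\xi'$ and some $\eta\in\Omega$ satisfies

$$\mathrm{val}_v(\xi,\eta)\text{ places }e\text{ as }d,\qquad \mathrm{val}_v(\xi',\eta)\text{ places }f\text{ as }d'. \tag{2}$$

This completes the construction. Every edge of $\Gamma$ is a link edge of a unique chain or belongs to a unique track. There are at most $|E(\Lambda)|\,|\Pi|^2Q^2$ segments, and a station has at most $Q^2+2$ nodes. By (1), $\Gamma$ has at most $Q^7$ nodes.

### 3.3 The two families

For $x\in\Omega^U$, define a subgraph $A_x$ of $\Gamma$ as follows. For each edge of $\Lambda$, take the copy that gives each inner end $a$ the label $x_{v(a)}$. Keep the link edges of its chain. In each of its stations, keep the track with option $x_v$, where $v$ is the guard.

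**Proposition 3** *The graph $A_x$ is a cross.*

**Proof** Before the identifications, $A_x$ is a subdivision of $\Lambda$. An identification involves two tracks with the same guard and different options, so at most one of them lies in $A_x$. □

Now let $y\in\Omega^U$. A copy $c$ of $e$ is *present with placement $d$* if, for each inner end $a$ of $e$, the value $\mathrm{val}_{v(a)}(c(a),y_{v(a)})$ is defined and places $e$ as $d$. The placement $d$ is then unique, and the segment $(c,d)$ is called *actual*.

The graph $G_y$ contains the link edges of all present copies. Let $c$ be a copy of $e$ present with placement $d$, and consider any station of its chain, with guard $v$. We keep the track with option $\xi$ in $G_y$ if and only if $\mathrm{val}_v(\xi,y_v)$ is defined and places $e$ as $d$. This rule applies also to the stations indexed by placements other than $d$.

**Proposition 4** *The graph $G_y$ is flat.*

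**Proof** We first determine which identifications take effect.

*Claim.* A kept track of $(\sigma,\sigma')$ and a kept track of $(\sigma',\sigma)$ share a node if and only if $\sigma$ and $\sigma'$ are both actual.

Let $\xi,\xi'$ be the options of the two tracks, and let $v$ be the guard. Both $\mathrm{val}_v(\xi,y_v)$ and $\mathrm{val}_v(\xi',y_v)$ are defined.

Suppose that the tracks share a node. Then $\xi\ne\xi'$, and (2) holds for some $\eta$. Lemma 1 gives $\eta=y_v$. As the tracks are kept, $d$ and $d'$ are the placements with which the two copies are present. So both segments are actual.

Conversely, suppose that both segments are actual. Then (2) holds with $\eta=y_v$, and it remains to exclude $\xi=\xi'$. If $e$ and $f$ are disjoint, equality would make $d$ and $d'$ parts of one crossing-free drawing, so $\sigma$ and $\sigma'$ would be disjoint. Otherwise $v=v(a)$ for a common end $a$. Equality would give $a$ the same label and the same point in both segments. The segments would then have a common endpoint, and could not cross. The claim follows.

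We now draw $G_y$. When $\mathrm{val}_{v(a)}(\xi,y_{v(a)})$ is defined and puts $a$ at $\pi$, draw $[a,\xi]$ at $P(a,\xi,\pi)$. Draw each present chain in a thin neighbourhood of its actual segment.

At a crossing of two actual segments, draw the two associated stations in a small disc, as two bundles of parallel tracks forming a grid. Stack each bundle so that the tracks of the other one meet it in the fixed order of $\Omega$. By the claim, every intersection in this grid is a common node of the two tracks. The other internal nodes merely subdivide the tracks. These stations occur along each chain in the order of the corresponding crossings.

By the claim again, every other station consists of parallel paths that share no node with the tracks of another station. It can be drawn at its place in the chain, along a part of the segment that is free of crossings. Isolated nodes can be put anywhere else in the interior. □

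**Remark 1** For each edge $h$ of $\Gamma$ there is a set $J_h$ of at most three variables with the following property. If $h\in A_x$ and the values $\mathrm{val}_v(x_v,y_v)$, $v\in J_h$, are defined and consistent, then $h\in G_y$. Indeed, if $h$ lies in a copy of $e$, take the variables of the inner ends of $e$, together with the guard if $h$ lies on a track.

## 4 The lower bound

Let $X\subseteq\Omega^U$, $I\subseteq U$ and $\alpha\in\Omega^I$. We call $(I,\alpha)$ a *core* of $X$ if there is a probability distribution $\mu$ on $\{x\in X:x_I=\alpha\}$ such that

$$\mu(x_J=\beta)\le Q^{-0.9|J|}\qquad\text{for all }J\subseteq U\setminus I,\ \beta\in\Omega^J. \tag{3}$$

A core of a subset of $X$ is also a core of $X$.

**Lemma 2** *With every $X\subseteq\Omega^U$ one can associate $X^\circ\subseteq X$, with $|X\setminus X^\circ|\le Q^{m-w/50}$, so that the following holds. For all sets $X,Y$ and all $x\in X^\circ$, $y\in Y^\circ$, there is $I\subseteq U$ with $|I|\le w$ such that $(I,x_I)$ is a core of $X$ and $(I,y_I)$ is a core of $Y$.*

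**Proof** See Appendix, Sect. A.2. □

**Proposition 5** *A monotone circuit that accepts every $A_x$ and rejects every $G_y$ has size greater than $\frac12Q^{w/50}$.*

**Proof** Suppose not. Process the gates in topological order, ending with the output. We maintain two sets of surviving indices, one for $x$ and one for $y$, both initially equal to $\Omega^U$.

At a gate $\gamma$, let $X_\gamma$ be the set of surviving $x$ with $\gamma(A_x)=1$, and let $Y_\gamma$ be the set of surviving $y$ with $\gamma(G_y)=0$. Then discard $X_\gamma\setminus X_\gamma^\circ$ and $Y_\gamma\setminus Y_\gamma^\circ$ from the respective sets.

Call $\gamma$ *alive* if $X_\gamma$ and $Y_\gamma$ have cores $(I,\alpha)$ and $(I,\beta)$, with $|I|\le w$, such that the values $\mathrm{val}_v(\alpha_v,\beta_v)$, $v\in I$, are defined and consistent. Let $\mu,\nu$ denote distributions witnessing these cores.

*Claim.* Let $\gamma$ be alive. Let $X'\subseteq X_\gamma$ and $Y'\subseteq Y_\gamma$ satisfy $\mu(X'),\nu(Y')\ge Q^{-0.1}$, and let $|J|\le w$. Then some $x\in X'$ and $y\in Y'$ give defined and consistent values on $J$.

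The variables in $I\cup J$ involve at most $4w$ edges. By Proposition 2, the values on $I$ extend to consistent values on $I\cup J$. Condition $\mu$ on $X'$ and $\nu$ on $Y'$. By (3), their marginals on $J\setminus I$ satisfy the hypothesis of Lemma 1. Hence some pair in their supports takes the required values on $J\setminus I$. It also takes them on $I$, which proves the claim.

*The output is alive.* At least half of the indices of each kind survive until the output is processed. The uniform distributions on them satisfy (3) with $I=\emptyset$.

*An alive AND or OR gate has an alive predecessor.* Let $\gamma=\gamma_1\vee\gamma_2$, the AND case being symmetric. Since the predecessors were processed earlier,

$$X_\gamma\subseteq X_{\gamma_1}^\circ\cup X_{\gamma_2}^\circ,\qquad Y_\gamma\subseteq Y_{\gamma_1}^\circ\cap Y_{\gamma_2}^\circ.$$

So $X_{\gamma'}^\circ\times Y_{\gamma'}^\circ$ has $(\mu\times\nu)$-measure at least $1/2$ for some predecessor $\gamma'$. For $|J|\le w$, put

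$$X^J=\{x\in X_\gamma:(J,x_J)\text{ is a core of }X_{\gamma'}\},$$

and define $Y^J$ in the same way. By Lemma 2, the union of the products $X^J\times Y^J$ has measure at least $1/2$. There are at most $(m+1)^w$ of them, so by (1) one has measure at least $Q^{-0.01}$. Apply the claim to this product and to $J$. The resulting cores $(J,x_J)$ and $(J,y_J)$ show that $\gamma'$ is alive.

*No input gate is alive.* For a constant, or for an edge outside $\Gamma$, one of $X_\gamma,Y_\gamma$ is empty. Suppose that the gate of an edge $h$ of $\Gamma$ is alive. The claim gives $x\in X_\gamma$ and $y\in Y_\gamma$ with consistent values on $J_h$. Then $h\in A_x$ and $h\notin G_y$, contrary to Remark 1.

These three statements are contradictory. □

**Theorem 1** *There is a constant $c>0$ such that, for all sufficiently large $n$, every monotone circuit on $n$ nodes that accepts all crosses and rejects all flat graphs has size at least $n^{c\sqrt{\log n}}$. In particular, this bound holds for the undirected two disjoint paths problem.*

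**Proof** Choose a prime $q$ between $n^{1/14}/2$ and $n^{1/14}$. The right-hand side of (1) is $2^{O(w^2)}$. Hence (1) holds with $w=\lfloor c'\sqrt{\log n}\rfloor$ for a small constant $c'>0$. The graph $\Gamma$ has at most $Q^7\le n$ nodes, and $Q\ge n^{1/7}/4$. The result follows from Propositions 3, 4 and 5. □

## 5 Tours and minor-closed classes

### 5.1 A monotone test for disjoint paths

A node is *simplicial* if its neighbours form a clique. A graph is *$b$-thin* if deleting some set of its simplicial nodes leaves a graph of treewidth less than $b$. Induced subgraphs of $b$-thin graphs are $b$-thin.

In this subsection, the two ends of a *pair* of nodes may coincide. A graph *links* a set of disjoint pairs if it has disjoint paths joining them.

**Proposition 6** *Fix $r$ and $b$. For every set $R_0$ of at most $r$ disjoint pairs, there is a monotone circuit of size $n^{O(r+b)}$ that accepts every graph linking $R_0$ and rejects every $b$-thin graph not linking $R_0$.*

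**Proof** A *request* $(X,R)$ consists of a set $X$ of at most $b$ nodes and a set $R$ of at most $r+b$ disjoint pairs outside $X$. A graph $G$ *satisfies* it if $G-X$ links $R$.

Suppose that $|X|<b$ and $|R|<r+b$, and let $z\notin X$. A *refinement at $z$* is a request $(X\cup\{z\},R')$, together with some required edges, obtained in one of the following ways.

- If $z$ is in no pair, either keep $R$, or replace one pair $(u,v)$ by $(u,a),(a',v)$ and require $az$ and $za'$.
- If $(z,v)\in R$ with $v\ne z$, replace it by $(a,v)$ and require $za$.
- If $(z,z)\in R$, delete this pair.

A graph satisfies $(X,R)$ if and only if it satisfies some refinement at $z$ and contains the required edges.

*The circuit.* Let $g_0(X,R)$ say that the ends of each pair of $R$ are connected in $G-X$. This has a monotone circuit of polynomial size. Let $g_{j+1}(X,R)$ be the conjunction of the following conditions.

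(a) $g_j(X',R')=1$ for all $X'\subseteq X$ and $R'\subseteq R$.

(b) If $|X|<b$ and $|R|<r+b$, then for each $z\notin X$ some refinement at $z$ has $g_j=1$ and has its required edges in $G$.

There are $M=n^{O(r+b)}$ requests. The values are nonincreasing in $j$, so $g=g_M$ is a fixed point. The output is $g(\emptyset,R_0)$. By induction on $j$, every satisfied request has $g=1$.

*Correctness on thin graphs.* Let $S$ be a set of simplicial nodes of $G$, and take a rooted tree decomposition of $G-S$ with bags of size at most $b$. Adjacent simplicial nodes have the same closed neighbourhood. So each component of $G[S]$ forms a clique together with its neighbours, and this clique can be attached as a new leaf bag.

For a tree node $\tau$, let $B_\tau$ be its bag and $X_\tau$ the intersection with the parent bag, empty at the root. Let $V_\tau$ be the union of the bags at or below $\tau$, minus $X_\tau$.

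Call $(X,R)$ *anchored* if all but at most $2r$ of the $2|R|$ ends can be assigned to neighbours in $X$, with at most two ends assigned to each node. This implies $|R|\le r+|X|$. We prove the following from the leaves upwards: if $(X_\tau,R)$ is anchored, has $g=1$, and has all its ends in $V_\tau$, then $G[V_\tau]$ links $R$.

At a new leaf, $V_\tau$ is a clique and the statement is immediate. Otherwise, apply (b) successively to the nodes of $B_\tau\setminus X_\tau$. At each step the new ends are neighbours of $z$. So they lie in $V_\tau$, the request stays anchored, and (b) remains applicable. We reach an anchored request $(B_\tau,R')$ with $g=1$.

Since $g\le g_0$, both ends of each pair of $R'$ lie in $V_{\tau'}$ for a single child $\tau'$. The pairs lying in $V_{\tau'}$ form a request with $X_{\tau'}$, which has $g=1$ by (a). It is anchored, because all neighbours of $V_{\tau'}$ in $B_\tau$ belong to $X_{\tau'}$. By induction these pairs are linked in $G[V_{\tau'}]$. The sets $V_{\tau'}$ are disjoint, so undoing the refinements links $R$ in $G[V_\tau]$.

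At the root, this gives the result. □

### 5.2 The role of the cyclic order

A $g\times g$ *grid model* in a graph is a family of disjoint connected *branch sets*, indexed by the nodes of the $g\times g$ grid, with an edge between the branch sets of adjacent grid nodes. Its *rows* and *columns* are the corresponding unions of branch sets. We use two known results.

- **Grid theorem** (Robertson and Seymour 1986). For every $g$, each graph of sufficiently large treewidth has a $g\times g$ grid model.
- **Rooted grid theorem** (Marx et al. 2017). For every $r\ge1$ there is $g(r)>r$ with the following property. Let a graph have a $g(r)\times g(r)$ grid model and a set $Z$ of $r$ nodes. Suppose that, for each row, no set of fewer than $r$ nodes meets all paths from $Z$ to that row. Then the graph has an $r\times r$ grid model in which each branch set of the first row contains a node of $Z$.

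Let $M$ be a pairing of a set $T$ of $2p$ nodes, viewed as a set of $p$ additional edges. A graph *closes* $M$ if it has $p$ disjoint paths whose ends are the nodes of $T$ and which form a single cycle together with $M$.

**Proposition 7** *For every $p$ there is $b$ such that each edge-maximal graph that does not close $M$ is $b$-thin.*

**Proof** Let $H$ be such a graph, and let $S$ be its set of simplicial nodes outside $T$. Suppose that the treewidth of $H-S$ is large in terms of $p$. Then $H-S$ has a large grid model.

A *separation* is a pair $(A,B)$ of sets covering the nodes, with no edge between $A\setminus B$ and $B\setminus A$. Choose a separation of $H$ with $T\subseteq A$ and some row contained in $B$, such that $Z=A\cap B$ is as small as possible. Then $r=|Z|\le2p$. Every column that avoids $Z$ lies in $B\setminus A$.

We show that $B$ is a clique. This will put an entire column in $S$, which is a contradiction.

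If $B$ is not a clique, then by maximality, completing it to one creates a cycle closing $M$. This cycle uses a new edge. Delete its edges that have both ends in $B$ and are not in $M$, and then delete the isolated nodes. What remains is a nonempty family $\mathcal P$ of disjoint nontrivial paths. They lie in $A$, contain $M$, and have their ends in $Z$. In particular $r\ge2$.

Take a $g(r)\times g(r)$ subgrid within consecutive columns that avoid $Z$. We check the hypothesis of the rooted grid theorem in $H[B]$. Suppose that a set $Z'$ of fewer than $r$ nodes meets all paths of $H[B]$ from $Z$ to a row of the subgrid. Then it meets all paths of $H$ from $T$ to that row. Some full column through the subgrid avoids $Z'$, and so does some full row. This full row is therefore unreachable from $T$ in $H-Z'$, contrary to the minimality of $r$.

Hence $H[B]$ has an $r\times r$ grid model with exactly one node of $Z$ in each branch set of its first row. This orders the ends of $\mathcal P$ linearly.

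There is a noncrossing perfect matching of these ends that joins $\mathcal P$ into a single cycle. Indeed, while at least two paths remain, two consecutive remaining ends belong to different paths. Match them and merge the two paths. Finally match the last two ends.

A noncrossing matching can be routed in the grid by disjoint paths that meet the first row only at their ends. The corresponding paths of $H[B]$ meet $\mathcal P$ only at their ends. Thus $H$ closes $M$, a contradiction. □

**Theorem 2** *Fix $p\ge3$, and consider $p$ terminals in $K_n$.*

1. *The existence of a Steiner tour has monotone circuits of polynomial size.*
2. *The existence of an ordered Steiner tour has monotone circuits of polynomial size if and only if $p=3$. For $p\ge4$ it requires size $n^{\Omega(\sqrt{\log n})}$.*

**Proof** 1) Replace each terminal by two nonadjacent twins, and let $M$ pair the twins. As $p\ge3$, the original graph has a Steiner tour if and only if the new one closes $M$. The replacement only duplicates input variables.

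Take the OR of the circuits of Proposition 6 over all pairings of the twins that form a single cycle with $M$. Here $r=p$, and $b$ is given by Proposition 7. This circuit accepts every graph that closes $M$. It rejects the edge-maximal graphs that do not, and by monotonicity it rejects all their subgraphs.

2) *Sufficiency.* Three terminals have only one cyclic order up to reversal.

*Necessity.* Let $p\ge4$. Given a graph $G$, put $(w_1,w_2,w_3,w_4)=(s_1,t_1,s_2,t_2)$. Add the edge $w_2w_3$ and a path $w_4w_5\cdots w_pw_1$ whose internal nodes are new. The resulting graph has an ordered tour if and only if $G$ contains a cross. Only constant inputs have been added, so Theorem 1 applies. □

We now return to the weighted problem. A *$(\min,+)$ program* is a circuit with binary $\min$ and $+$ gates, whose inputs are edge weights and nonnegative constants. This is the usual model of pure dynamic programming.

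A *composed relaxation* is a subset of $\mathbb R_+^{E(K_n)}$ that contains the incidence vectors of all ordered tours and is built from sets $\{y\ge0:y_e\ge\alpha\}$ by three binary operations: intersection, Minkowski sum, and convex hull of a union. Intermediate sets may be reused.

**Corollary 1** *Consider the MSTSPOC on $K_n$ with one salesman and a fixed number $p\ge4$ of terminals. Let $\rho=\rho(n)$ be any finite number. Each of the following requires $n^{\Omega(\sqrt{\log n})}$ operations:*

1. *a $(\min,+)$ program whose output lies between $\mathrm{OPT}$ and $\rho\cdot\mathrm{OPT}$ for all nonnegative weights;*
2. *a composed relaxation whose integrality gap is at most $\rho$ for all nonnegative weights.*

**Proof** We use the standard passage to the Boolean version of a program (see Jukna and Seiwert 2020). Give weight 0 to the edges of a graph $G$ and weight 1 to the others. Then $\mathrm{OPT}=0$ if and only if $G$ has an ordered tour.

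1) The predicate "has value zero" turns $\min$ into OR and $+$ into AND.

2) All the sets involved are closed upwards. Hence the predicate "contains a point supported in $E(G)$" turns the convex hull of a union into OR, and the other two operations into AND.

In both cases, the finiteness of $\rho$ implies that the predicate holds at the output exactly when $\mathrm{OPT}=0$. Now apply Theorem 2. □

### 5.3 Minor-closed classes

**Theorem 3** *Let $\mathcal C$ be a minor-closed class that does not contain all graphs. The property $G\notin\mathcal C$ has monotone circuits of polynomial size if and only if $\mathcal C$ has bounded treewidth. Otherwise it requires size $n^{\Omega(\sqrt{\log n})}$.*

**Proof** *Necessity.* Suppose that $\mathcal C$ has unbounded treewidth. By the grid theorem, it contains all planar graphs. It also excludes some $K_h$.

Fix a picture of $K_h$ in the plane with finitely many simple crossings. Around each crossing, cut out a small square whose corners lie on the two crossing edges. Insert in each square a separate copy of an input graph $G$, with $s_1,t_1$ on one of these edges and $s_2,t_2$ on the other.

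If $G$ is a cross, the result contains a subdivision of $K_h$, so it is not in $\mathcal C$. If $G$ is flat, the result is planar, so it is in $\mathcal C$. The number of nodes grows by a constant factor, and Theorem 1 applies.

*Sufficiency.* Suppose that all graphs in $\mathcal C$ have treewidth less than $b$. The class has finitely many excluded minors (Robertson and Seymour 2004). Consequently, $G\notin\mathcal C$ if and only if $G$ contains a subdivision of one of finitely many graphs.

Enumerate the polynomially many choices of the branch nodes of such a subdivision and of its edges at these nodes. For each choice, test those edges, delete the branch nodes, and apply Proposition 6 to the remaining paths. The OR of these tests accepts every graph outside $\mathcal C$. Members of $\mathcal C$ are $b$-thin, so they are rejected. □

In particular, for a fixed graph $H$, containing $H$ as a minor has monotone circuits of polynomial size if and only if $H$ is planar.

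## 6 Conclusion

For a fixed number of terminals, a large grid can always close a tour whose order is free. Once a cyclic order is imposed on four terminals, the same grid can be an obstruction, and no monotone circuit of polynomial size detects all such obstructions. The same construction determines which minor-closed properties have small monotone circuits.

The true order of growth remains open. We do not know whether non-planarity and the two disjoint paths problem have monotone circuits of quasi-polynomial size. A natural first step is to decide whether the exponential size in Proposition 2 is necessary.

## A Appendix: Proofs of the two lemmas

### A.1 Proof of Lemma 1

Write $\Delta=\Delta_v$. By (1), $|\Delta|\le q^{0.02}$. Let $C=\{(s,s^2):s\in\mathbb F_q\}$. For every nontrivial additive character $\chi$ of $\Omega$, the quadratic Gauss sum gives $|\sum_{u\in C}\chi(u)|\le\sqrt q$.

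Assign the elements of $C$ independently and uniformly to classes $C_z$, $z\in\Delta$. By Hoeffding's inequality and a union bound, for large $q$ some assignment satisfies

$$\Big|\sum_{u\in C_z}\chi(u)-\frac1{|\Delta|}\sum_{u\in C}\chi(u)\Big|\le2q^{0.51}$$

for all $z$ and all characters $\chi$. Then $|C_z|\ge q^{0.98}/2$, and every nontrivial character sum over $C_z$ has modulus at most $q^{0.52}$.

Define $\mathrm{val}_v(\xi,\eta)=z$ if $\xi-\eta\in C_z$, and leave it undefined if $\xi-\eta\notin C$.

1) Let $\xi-\eta=(s,s^2)$ and $\xi'-\eta=(s',s'^2)$, with $\xi\ne\xi'$. The difference $\xi-\xi'$ determines $s-s'\ne0$ and hence $s+s'$. As $q$ is odd, it determines $s$, and therefore $\eta$.

2) Given $z_v$, consider the $Q\times Q$ matrix

$$E_v(\xi,\eta)=\frac{Q}{|C_{z_v}|}\,\mathbf 1[\xi-\eta\in C_{z_v}]-1.$$

It is diagonalized by the characters and annihilates the constant vector. So its spectral norm is at most $2Qq^{-0.46}\le Q^{0.78}$.

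The probability vectors of $x_{J'}$ and $y_{J'}$ have Euclidean norm at most $Q^{-0.4|J'|}$. Taking the tensor product of the matrices gives

$$\Big|\mathbb E\prod_{v\in J'}E_v(x_v,y_v)\Big|\le Q^{-0.02|J'|}.$$

By (1), it follows that

$$\mathbb E\prod_{v\in J}\big(1+E_v(x_v,y_v)\big)\ \ge\ 2-(1+Q^{-0.02})^m\ >\ 0.$$

The left-hand side is a positive multiple of the required probability. □

### A.2 Proof of Lemma 2

Call $Z\subseteq\Omega^U$ *large* if $|Z|>Q^{m-w/50}$. For $x$ in a large set $Z$ and $J\subseteq U$, put

$$d_x(J)=|J|+\log_Q\frac{|\{x'\in Z:x'_J=x_J\}|}{|Z|}.$$

Then $d_x(\emptyset)=0$ and $d_x(J)\le w/50$. Say that $x$ is *$I$-light* if

$$d_x(J)\le d_x(I)+0.05\,|J\setminus I|\qquad\text{for all }J\supseteq I.$$

Say that $x$ is *typical* in $Z$ if the following hold for every $I$ with $|I|\le w$.

(a) $d_x(J)\ge d_x(I)-0.01\,|J\setminus I|$ for all $J\supseteq I$.

(b) If $x$ is $I$-light, then at least a fraction $Q^{-0.01}$ of $\{x'\in Z:x'_I=x_I\}$ is $I$-light.

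*Every large set has a typical element.* Fix $I\subsetneq J$. If (a) fails, then the value $x_{J\setminus I}$ has conditional probability below $Q^{-1.01|J\setminus I|}$ given $x_I$. This happens for at most a fraction $Q^{-0.01|J\setminus I|}$ of $Z$. Summing over $J$ gives at most

$$(1+Q^{-0.01})^m-1\le2mQ^{-0.01}.$$

For fixed $I$, condition (b) fails for at most a fraction $Q^{-0.01}$. By (1), the total fraction of failures is at most $(m+1)^w(2m+1)Q^{-0.01}<1$.

*If $x$ is typical and $I$-light, with $|I|\le w$, then $(I,x_I)$ is a core of $Z$.* Take the uniform distribution on the $I$-light elements of $Z$ that agree with $x$ on $I$. Let $J\subseteq U\setminus I$ be nonempty. By lightness and (b), each value on $J$ has probability at most $Q^{0.01-0.95|J|}$. This gives (3).

*Two typical elements are light for a common small set.* Let $x$ and $y$ be typical in large sets $Z$ and $Z'$. Choose $I\subseteq U$ maximizing

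$$d_x(I)+d_y(I)-0.04\,|I|.$$

Comparison with $\emptyset$ gives $0.04|I|\le2w/50$, that is, $|I|\le w$. For $J\supseteq I$, maximality and condition (a) for $y$ give

$$d_x(J)-d_x(I)\le0.04\,|J\setminus I|-\big(d_y(J)-d_y(I)\big)\le0.05\,|J\setminus I|.$$

So $x$ is $I$-light, and by symmetry so is $y$.

Finally, start from $X$ and remove a typical element of the current set as long as that set is large. Let $X^\circ$ be the set of removed elements. Each of them is typical in some large subset of $X$, and the last two statements give the lemma. □
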